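# A short proof of the classification of stable norms under indirect reciprocity with group reputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Masuda (2012) introduced a model of indirect reciprocity in which players know the personal reputations of ingroup members but only the group reputations of outsiders. An exhaustive examination of 65536 action–norm pairs showed which of them sustain full cooperation and which sustain ingroup favoritism. I derive this classification for the main model by hand, from two identities for payoff differences. For rare assessment errors, and up to relabeling of reputations, the proof gives the 588 positive-payoff pairs that resist single mutants. It also gives the 440 and 140 pairs that survive the two scenarios of group mutation, with their parameter conditions. In the first scenario, a mutant is admitted if it can invade singly somewhere in the relevant parameter region. In the second, ties are allowed. One subsidiary claim of the original study needs correction: pairs that differ only in how they assess other groups are mutually neutral.

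## 1. Introduction

Reputation allows strangers to cooperate, because a donor who helps one person may be repaid by another. When a population is divided into groups, help may stop at the group boundary. Masuda (2012) asked which social norms produce this outcome when outsiders are known only by the reputation of their group. Among stable populations with perfect ingroup cooperation, he found three states: full cooperation, partial ingroup favoritism, and perfect ingroup favoritism. Only the first remains if all interactions are judged by one standard. Following Ohtsuki and Iwasa (2004), he obtained these results by exhaustive search. I know of no other derivation.

For populations without groups, analytical methods are available. Ohtsuki et al. (2009, 2015) determined optimal actions by comparing the cost of an action with the value of the reputation it earns. Murase and Hilbe (2023) and Glynatsi et al. (2025) obtained general stability criteria that are checked one situation at a time. The idea behind my treatment of single mutants comes from this line of work. Those criteria do not cover a mutant group, which changes its own distribution of reputations and may bring its own norm.

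Here I show that the payoff of a mutant group splits into two parts. One measures cooperation inside the group. The other has the same form as in the problem for a single mutant. Most stability claims then follow from the signs of the two parts, and a single type of mutant accounts for nearly all instability in the first scenario. The proof uses only the definition of the model.

## 2. Methods

### 2.1. Model

#### 2.1.1. Game, action rules, and social norms

There are infinitely many groups of infinite size. A donor meets an ingroup recipient with probability $r\in(0,1)$ and an outgroup recipient with probability $\bar r=1-r$. Cooperation ($\mathrm C=1$) costs the donor $c>0$ and gives the recipient $b>c$. Defection ($\mathrm D=0$) has no effect. Players and groups are good ($\mathrm G=1$) or bad ($\mathrm B=0$).

An action rule $\sigma=(\sigma^{\rm in},\sigma^{\rm out})$ consists of two maps from reputations to actions. The first reads an ingroup recipient's personal reputation, and the second reads an outgroup recipient's group reputation. Each map is AllC, AllD, Disc (help only G), or AntiDisc (help only B).

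A subnorm $s(a,x)$ assigns a reputation after action $a$ toward reputation $x$. It is written as the word
$$s(\mathrm C,\mathrm G)\,s(\mathrm D,\mathrm G)\,s(\mathrm C,\mathrm B)\,s(\mathrm D,\mathrm B),$$
with ∗ denoting either letter. I call the first two letters its G *column* and the last two its B column. Standing is GBGG, judging is GBBG, shunning is GBBB, and scoring is GBGB.

A social norm has three subnorms. The donor's personal reputation is updated by $s_{\rm ii}$ after an ingroup interaction and by $s_{\rm io}$ after an outgroup interaction. In the latter case, outsiders also update the reputation of the donor's group by $s_{\rm oo}$. Each assessment is reversed with probability $\epsilon\in(0,1/2)$. Put $\lambda=1-2\epsilon$.

The labels G and B can be exchanged separately for persons and for groups. As in Masuda (2012), I therefore omit residents that use AntiDisc. Mutants may use it.

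#### 2.1.2. Reputations and payoffs

For a probability $z$, write $z_{\rm G}=z$ and $z_{\rm B}=1-z$. For a map $f$ from reputations to actions, the probabilities of helping and of being approved by $s$ are
$$\Psi(f,z)=\sum_x z_xf(x),\qquad A(s,f,z)=\sum_x z_x\,s(f(x),x).$$

The equilibrium fractions $p$ of good residents and $q$ of good groups, and the resident payoff $\pi$, are given by
$$
\begin{aligned}
p&=\epsilon+\lambda[rA(s_{\rm ii},\sigma^{\rm in},p)+\bar rA(s_{\rm io},\sigma^{\rm out},q)],\\
q&=\epsilon+\lambda A(s_{\rm oo},\sigma^{\rm out},q),\\
\pi&=(b-c)[r\psi+\bar r\Psi(\sigma^{\rm out},q)],\qquad \psi=\Psi(\sigma^{\rm in},p).
\end{aligned}\tag{1}
$$
A single mutant with action rule $\tau$ has
$$
\begin{aligned}
p'&=\epsilon+\lambda[rA(s_{\rm ii},\tau^{\rm in},p)+\bar rA(s_{\rm io},\tau^{\rm out},q)],\\
\pi'&=b[r\Psi(\sigma^{\rm in},p')+\bar r\Psi(\sigma^{\rm out},q)]-c[r\Psi(\tau^{\rm in},p)+\bar r\Psi(\tau^{\rm out},q)].
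\end{aligned}\tag{2}
$$
A mutant group with action rule $\tau$ and subnorms $\hat s_{\rm ii},\hat s_{\rm io},\hat s_{\rm oo}$ has
$$
\begin{aligned}
\hat p&=\epsilon+\lambda[rA(\hat s_{\rm ii},\tau^{\rm in},\hat p)+\bar rA(\hat s_{\rm io},\tau^{\rm out},q)],\\
\hat q&=\epsilon+\lambda A(s_{\rm oo},\tau^{\rm out},q),\\
\hat\pi&=r(b-c)\hat\psi+\bar r[b\Psi(\sigma^{\rm out},\hat q)-c\Psi(\tau^{\rm out},q)],\qquad \hat\psi=\Psi(\tau^{\rm in},\hat p).
\end{aligned}\tag{3}
$$
Each reputation equation is an affine contraction, with a unique solution in $[\epsilon,1-\epsilon]$. A pair has *positive payoff* if $\lim_{\epsilon\to0}\pi>0$, and *perfect ingroup cooperation* if $\lim_{\epsilon\to0}\psi=1$.

#### 2.1.3. Stability

A pair is *stable against single mutants* if $\pi>\pi'$ for every $\tau\ne\sigma$. Such pairs are then tested against mutant groups in two ways.

**Scenario 1.** Mutant groups keep the resident norm. A rule $\tau$ is *admissible* if, for some parameters with $1<b/c<1/r$, it satisfies $\pi'>\pi$ for all small $\epsilon$. The resident is stable at given $(r,b,c)$ if $\pi>\hat\pi$ for every admissible rule and all small $\epsilon$. Masuda (2012) does not specify the value of $r$ at which invasion is tested. The present reading reproduces all of his counts and thresholds for this scenario.

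**Scenario 2.** A mutant group may use any pair that is stable against single mutants when $\lambda br>c$, including pairs with zero payoff. The resident is *weakly stable* if $\pi\ge\hat\pi$ for all these groups.

### 2.2. Analysis methods

Put $\delta(f)=f(\mathrm G)-f(\mathrm B)$ and $\Delta_x(s)=s(\mathrm C,x)-s(\mathrm D,x)$. Define
$$F(v;s,f,g,z)=\sum_x z_x[f(x)-g(x)]\,[\lambda v\Delta_x(s)-c].\tag{4}$$
This is the advantage of playing $f$ rather than $g$ when a good reputation is worth $v$.

**Lemma.** *With $v=br\,\delta(\sigma^{\rm in})$,*
$$\pi-\pi'=rF(v;s_{\rm ii},\sigma^{\rm in},\tau^{\rm in},p)+\bar rF(v;s_{\rm io},\sigma^{\rm out},\tau^{\rm out},q).\tag{5}$$
*With $L=F(b\,\delta(\sigma^{\rm out});s_{\rm oo},\sigma^{\rm out},\tau^{\rm out},q)$,*
$$\pi-\hat\pi=r(b-c)(\psi-\hat\psi)+\bar rL.\tag{6}$$

*Proof.* Subtract Eqs. (2) and (3) from Eq. (1), using
$$\Psi(f,z)-\Psi(f,z')=\delta(f)(z-z'),\qquad A(s,f,z)-A(s,g,z)=\sum_xz_x[f(x)-g(x)]\Delta_x(s).\quad\square$$

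Say that $s$ *induces* the map that helps $x$ exactly when the $x$ column of $s$ is GB, that is, when $\Delta_x(s)=1$. Disc is induced by standing, judging, and shunning, and AllC by scoring. Three subnorms induce AntiDisc, and the other nine induce AllD.

For $0<z<1$, the signs in Eq. (4) give the following rule.

> **Best-map rule.** If $v=0$, the unique best map is AllD. If $\lambda v>c$, it is the map induced by $s$.

## 3. Results

### 3.1. Stability against single mutants

**Theorem 1.** *The rule (AllD, AllD) is stable against single mutants under every norm. Any other resident is stable if and only if*

- *$\lambda br>c$;*
- *$\sigma^{\rm in}=\mathrm{Disc}$, and $s_{\rm ii}$ is standing, judging, or shunning;*
- *$\sigma^{\rm out}$ is induced by $s_{\rm io}$.*

*Exactly 588 of these pairs have positive payoff. They are stable for all small $\epsilon$ if and only if $br>c$.*

*Proof.* The two components of $\tau$ can be varied separately in Eq. (5). If $\sigma^{\rm in}$ is AllC or AllD, then $v=0$, and the unique best rule is (AllD, AllD). If $\sigma^{\rm in}=\mathrm{Disc}$, then $v=br$. Helping G can be strictly best only if $\lambda br>c$, and the best-map rule then gives the stated conditions. This leaves $3\cdot13\cdot16=624$ pairs.

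Their reputations are easily found. By Eq. (1),
$$q=1-\epsilon,\quad \tfrac12,\quad\text{or}\quad\epsilon,\tag{7}$$
according as $s_{\rm oo}$ approves both, one, or neither of the two actions prescribed by $\sigma^{\rm out}$. These cases comprise 4, 8, and 4 choices of $s_{\rm oo}$.

A subnorm approves the action it induces unless the column is BB. Hence $m=A(s_{\rm io},\sigma^{\rm out},q)$ satisfies
$$1-m=\sum_{x:\ \text{column }x\text{ of }s_{\rm io}\text{ is BB}}q_x,\tag{8}$$
and Eq. (1) gives
$$1-p=\begin{cases}\epsilon+\lambda\bar r(1-m)&(s_{\rm ii}\text{ standing or judging}),\\[2pt] \dfrac{\epsilon+\lambda\bar r(1-m)}{1-\lambda r}&(s_{\rm ii}\text{ shunning}).\end{cases}\tag{9}$$

Every outgroup donation is approved by $s_{\rm io}$, so $\Psi(\sigma^{\rm out},q)\le m$. Thus $\pi\to0$ exactly when $s_{\rm ii}$ is shunning and $m\to0$. The latter holds for $s_{\rm io}=\mathrm{BBBB}$ with any $s_{\rm oo}$, and for each of the five subnorms BB∗G, ∗GBB, GBBB with four choices of $s_{\rm oo}$. The count is $624-16-20=588$. $\square$

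From now on, residents are among these 588 pairs. In particular, $\psi=p$.

### 3.2. Stability against group mutants

#### 3.2.1. Scenario 1

**Theorem 2.** *Among the pairs with perfect ingroup cooperation, those outside Table 1 are unstable under scenario 1 for all parameters. The 270 pairs in Table 1 are stable for all $r$ and all $b>c$, except for the three with $s_{\rm io}$ standing and $s_{\rm oo}$ scoring. These three are stable for $r>r_0$ and unstable for $r<r_0$, where $r_0=\sqrt2-1$ if $s_{\rm ii}$ is standing and $r_0=1/2$ otherwise.*

**Table 1.** In every row, $\sigma^{\rm in}=\mathrm{Disc}$ and $s_{\rm ii}$ is standing, judging, or shunning. The values of $q$ and $\pi$ are limits as $\epsilon\to0$.

| State | $\sigma^{\rm out}$ | $s_{\rm io}$ | $s_{\rm oo}$ | $q$ | $\pi/(b-c)$ | Pairs |
|---|---|---|---|---|---|---|
| Full cooperation | Disc | GB∗G, GBBB | GB∗G | 1 | 1 | 18 |
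| Partial favoritism | Disc | GB∗G | GB∗B | 1/2 | $(1+r)/2$ | 12 |
| Perfect favoritism | AllD | ∗G∗G, ∗GBB | ∗G∗G | 1 | $r$ | 72 |
| Perfect favoritism | AllD | ∗G∗G | ∗G∗B, ∗B∗G | 1/2 | $r$ | 96 |
| Perfect favoritism | AllD | ∗G∗G, BB∗G | ∗B∗B | 0 | $r$ | 72 |

*Proof.* A donor faces four situations, with weights $rp$, $r(1-p)$, $\bar rq$, and $\bar r(1-q)$. Call a change from C to D a *refusal* and a change from D to C an *addition*. By Eq. (5), a change in a situation of weight $w$ contributes to $\pi'-\pi$ the amount
$$
\begin{cases}
w(c-\lambda br)&\text{for a refusal},\\
-wc&\text{for an addition in a column GG or BB},\\
-w(c+\lambda br)&\text{for an addition in a column BG}.
\end{cases}\tag{10}
$$
Every admissible mutant therefore makes a refusal.

*Step 1: necessity.* I claim that stability requires
$$\sigma^{\rm out}=\mathrm{AllD},\qquad\text{or}\qquad\sigma^{\rm out}=\mathrm{Disc}\ \text{ and }\ s_{\rm oo}=\mathrm{GB}{*}{*}.\tag{11}$$
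If this fails, the group (AllC, AllD) has $\hat\psi=1$ and $L<0$. By Eq. (6), it earns more than the resident for all parameters.

To see that this rule is admissible, suppose only that $\sigma^{\rm out}\neq\mathrm{AllD}$, and put $y=\Psi(\sigma^{\rm out},q)$. At $r=1/10$ and $b=2c$, Eq. (10) gives
$$\pi'-\pi\ge\bar ry(c-br)-r(1-p)(c+br)=0.12\,c\,[6y-(1-p)].$$
This is positive if $y\ge1/2$. Otherwise $\sigma^{\rm out}=\mathrm{Disc}$ and $y=q=\epsilon$. If $s_{\rm io}$ is GB∗G, then $1-p<2\epsilon$ by Eq. (9), and the bound is again positive. The only case left is $s_{\rm io}=\mathrm{GBBB}$ with $q=\epsilon$, where ingroup cooperation is not perfect. This proves the claim.

By Eqs. (8) and (9), ingroup cooperation is perfect exactly when $q_x\to0$ for every BB column $x$ of $s_{\rm io}$. Combining this with Eqs. (7) and (11) gives Table 1.

*Step 2: sufficiency when $L$ has no negative term.* Take a pair in Table 1 and an admissible mutant, and let $\epsilon\to0$ for the rest of the proof. Then $p=m=1$ and
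$$\pi-\hat\pi=r(b-c)(1-\hat\psi)+\bar rL.$$
Put $\hat m=A(s_{\rm io},\tau^{\rm out},q)$. A group that refuses good ingroup recipients helps at most the bad ones, so it satisfies
$$1-\hat\psi\ge\hat p\ge\bar r\hat m.\tag{12}$$

By Eq. (11), every outgroup change of positive weight contributes positively to $L$, unless $\sigma^{\rm out}=\mathrm{Disc}$, $s_{\rm oo}$ is scoring, and the mutant helps bad outgroups. Leave that case to Step 3.

If $L>0$, the mutant loses. If $L=0$, it makes no outgroup change of positive weight, so $\hat m=1$. It also makes no outgroup refusal, because $q\ge1/2$ whenever $\sigma^{\rm out}=\mathrm{Disc}$. It must therefore refuse good ingroup recipients, and it loses by Eq. (12).

*Step 3: helping bad outgroups under scoring.* Here $q=1/2$, and $s_{\rm io}$ is judging or standing. If it is judging, Eq. (10) gives, for $br<c$,
$$\pi'-\pi\le(r+\bar r/2)(c-br)-(\bar r/2)(c+br)=r(c-b)<0,$$
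so no such mutant is admissible.

If $s_{\rm io}$ is standing, the addition costs $\bar rc/2$, which is more than an outgroup refusal can gain. An admissible mutant must therefore refuse good ingroup recipients. If $\tau^{\rm out}=\mathrm{AntiDisc}$, then $L=0$ and $\hat m=1/2$, and the mutant loses by Eq. (12).

If $\tau^{\rm out}=\mathrm{AllC}$, then $L=-(b-c)/2$, and $\tau^{\rm in}=\mathrm{AntiDisc}$ earns at least as much as $\tau^{\rm in}=\mathrm{AllD}$. The rule (AntiDisc, AllC) is admissible, since its gain $r(c-br)-\bar rc/2$ is positive for $r=3/4$ and $b/c$ near 1. For this group,
$$\hat p=r(1-\hat p)s_{\rm ii}(\mathrm C,\mathrm B)+\bar r,\qquad \pi-\hat\pi=(b-c)(r\hat p-\bar r/2).$$
Thus $\hat p=1/(1+r)$ if $s_{\rm ii}$ is standing, and $\hat p=\bar r$ otherwise. The payoff difference has the sign of $r^2+2r-1$ or of $2r-1$, respectively. $\square$

Appendix A finds 170 further pairs with imperfect ingroup cooperation, for a total of 440.

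#### 3.2.2. Scenario 2

**Theorem 3.** *Let $\lambda b>c$. A pair is weakly stable under scenario 2 if and only if it is one of the 140 pairs in Table 2. A mutant group ties with such a pair exactly when $\tau^{\rm out}=\sigma^{\rm out}$ and $\hat\psi=1-\epsilon$, and the tie persists when their roles are exchanged. No pair strictly beats every other pair.*

**Table 2.** In every row, $\sigma^{\rm in}=\mathrm{Disc}$ and $s_{\rm ii}$ is standing or judging.

| State | $\sigma^{\rm out}$ | $s_{\rm io}$ | $s_{\rm oo}$ | Pairs |
|---|---|---|---|---|
| Full cooperation | Disc | GB∗G | GB∗G | 8 |
| Partial favoritism | Disc | GB∗G | GBBB | 4 |
| Perfect favoritism | AllD | ∗G∗G | any | 128 |

*Proof.* By Theorem 1, a mutant group either has $\hat\psi=0$ or, after relabeling its personal reputations, obeys Eqs. (8) and (9) with its own subnorms. Hence $\hat\psi\le1-\epsilon$. In the second case, equality holds exactly when neither $\hat s_{\rm ii}$ nor $\hat s_{\rm io}$ has a BB column. Equality is attainable for every $\tau^{\rm out}$: take $\hat s_{\rm ii}$ to be standing, and give $\hat s_{\rm io}$ the column GB where $\tau^{\rm out}$ helps and GG elsewhere.

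The two terms in Eq. (6) can therefore be minimized independently. Choosing $\tau^{\rm out}=\sigma^{\rm out}$ shows that weak stability requires $\psi=1-\epsilon$, which means that $s_{\rm ii}$ and $s_{\rm io}$ have no BB column. Given this, weak stability is equivalent to $L\ge0$ for all $\tau^{\rm out}$. By the best-map rule, either $\sigma^{\rm out}=\mathrm{AllD}$, or $\sigma^{\rm out}=\mathrm{Disc}$ and $s_{\rm oo}$ induces Disc. This is Table 2.

The best map is unique, which gives the condition for a tie. That condition involves only the outgroup rule and the absence of BB columns, so it is symmetric in the two populations. Finally, $\hat s_{\rm oo}$ does not occur in Eq. (3), so every resident ties with the pairs obtained by changing only $s_{\rm oo}$. $\square$

### 3.3. When subnorms coincide

**Corollary.** *Among the pairs in Table 1, and among those in Table 2, the following hold.*

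1. *No norm supports both full cooperation and ingroup favoritism.*
2. *If $s_{\rm ii}=s_{\rm io}$, perfect favoritism is excluded.*
3. *If $s_{\rm io}=s_{\rm oo}$, partial favoritism is excluded. The common subnorm is GB∗G for full cooperation and ∗G∗G for perfect favoritism.*
4. *If all three subnorms coincide, exactly standing and judging remain, and both give full cooperation.*

*Proof.* By Theorem 1, the norm determines the action rule, which proves the first statement. The others are read from the tables. $\square$

## 4. Discussion

### 4.1. Summary of the results

Each subnorm has a separate role. The subnorm $s_{\rm ii}$ sustains discrimination within the group, which makes a good personal reputation worth $br$. The subnorm $s_{\rm io}$ uses this incentive to determine how members treat outsiders. The subnorm $s_{\rm oo}$ determines whether that treatment pays for the group as a whole. Equations (5) and (6) express this separation and replace the exhaustive search.

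### 4.2. Relationship to the original results

Theorems 1–3 and Appendix A recover Tables 1–4 of Masuda (2012) and their stability conditions. Like that study, I give strict inequalities for $r$ and make no claim at the thresholds themselves. I have not treated the modified reputation dynamics in its Appendix A. Two of its statements need qualification.

First, under scenario 2 it describes sets of pairs with different $s_{\rm oo}$ as evolutionarily stable against one another. This does not hold in the model: by Theorem 3, pairs differing only in $s_{\rm oo}$ tie whichever is resident. The sets of mutually neutral pairs must allow $s_{\rm oo}$ to vary. Every mutant outside the enlarged set earns strictly less.

Second, the exclusion of coexistence in the Corollary depends on fixing the meaning of the labels. The norm $(s_{\rm ii},s_{\rm io},s_{\rm oo})=(\mathrm{GBBG},\mathrm{GBBB},\mathrm{GBGG})$ supports full cooperation with (Disc, Disc). It also supports perfect favoritism with (AntiDisc, AllD). Indeed, exchanging personal labels turns the latter pair into (Disc, AllD) under (GBBG, BGGG, GBGG), which is in Table 1.

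## Appendix A: Imperfect ingroup cooperation under scenario 1

**Proposition.** *Among the positive-payoff pairs with $\lim_{\epsilon\to0}p<1$, exactly the following 170 are stable under scenario 1 for some parameters. Each is stable under its listed condition and unstable under the strict reverse inequality.*

| $\sigma^{\rm out}$ | $s_{\rm ii}$–$s_{\rm io}$–$s_{\rm oo}$ | Condition | Pairs |
|---|---|---|---|
| AllD | all with $0<\lim p<1$ | none | 160 |
| Disc | GBBB–GBBB–GB∗B | $r<1/2$ | 2 |
| Disc | GB∗G–GBBB–GBBB | none | 2 |
| Disc | GB∗G–GBBB–GBGB | $r>\sqrt2-1$ | 2 |
| Disc | GB∗G–GBBB–BB∗B | $b/c>(1+r)/r$ | 4 |

*Proof.* Step 1 of Theorem 2 eliminates every pair violating Eq. (11), except when $s_{\rm io}=\mathrm{GBBB}$ and $q=\epsilon$. Three families remain:

- (i) $\sigma^{\rm out}=\mathrm{AllD}$. Removing 32 zero-payoff pairs and the 240 in Table 1 leaves $3\cdot9\cdot16-32-240=160$.
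- (ii) $\sigma^{\rm out}=\mathrm{Disc}$, $s_{\rm io}$ is GBBB, and $s_{\rm oo}$ is GB∗B. Here $q=m=1/2$.
- (iii) $\sigma^{\rm out}=\mathrm{Disc}$ with norm GB∗G–GBBB–B∗∗B. Here $q=\epsilon$.

Set $c=1$ and take $\epsilon\to0$ unless otherwise stated. Then $m\in\{0,1/2\}$, and $p=r+\bar rm$ under standing or judging, while $p=1/2$ under shunning. Since $b>1$, a refusal of weight $w>0$ gains less than $\bar rw$.

Let $\Gamma$ be the ingroup contribution to $\pi'-\pi$ in Eq. (10). It is at most 0 if $\tau^{\rm in}$ is Disc or AllC, and less than $r\bar rp$ if $\tau^{\rm in}$ is AllD. For AntiDisc,
$$\Gamma<r[\bar rp-k(1-p)],$$
where $k=1+r$ if $s_{\rm ii}$ is judging and $k=1$ otherwise. This bound is nonpositive unless $s_{\rm ii}$ is standing and $m=1/2$, when it equals $r^2\bar r/2$.

*Families (i) and (ii), with $\tau^{\rm out}=\sigma^{\rm out}$.* Here $L=0$, and an admissible mutant uses AllD or AntiDisc within the group. AllD gives $\hat\psi=0$. AntiDisc requires standing and $m=1/2$, so Eq. (3) gives $\hat\psi=1/2<p$. Both lose.

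*Family (i), with $\tau^{\rm out}\ne\mathrm{AllD}$.* Again $\tau^{\rm in}$ must be AllD or AntiDisc. AllD gives $\hat\pi\le0$. AntiDisc requires $m=1/2$, and hence $q=1/2$. An outgroup addition then costs at least $\bar r/2>\Gamma$, so this mutant is inadmissible.

*Family (ii), with $\tau^{\rm out}=\mathrm{AllD}$.* Here $\hat q=0$ and $\hat\pi\le r(b-c)$. Equality holds for (AllC, AllD), which is admissible by Step 1. The resident earns $(b-c)(rp+\bar r/2)$. This is always larger if $s_{\rm ii}$ is standing or judging, and is larger under shunning exactly when $r<1/2$.

*Family (ii), with help to bad outgroups.* The outgroup contribution to $\pi'-\pi$ is less than $\bar r^2/2-\bar r/2=-r\bar r/2$. Admissibility thus requires $\Gamma>r\bar r/2$, so $\tau^{\rm in}=\mathrm{AllD}$ and $s_{\rm ii}$ is not shunning. Such a group has $\hat\psi=0$, and $L\ge0$ unless $s_{\rm oo}$ is scoring and $\tau^{\rm out}=\mathrm{AllC}$.

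In that remaining case, the single mutant gains $rp(1-br)-\bar r/2$, which is positive for $r=3/4$ and $b$ near 1. It is therefore admissible. As a group it earns $\bar r(b-c)$, which is less than $\pi=(b-c)(1+r^2)/2$ exactly when $r>\sqrt2-1$.

*Family (iii).* Here $p=r$. Refusals gain less than $r^2\bar r$ in total, whereas any addition costs at least $r\bar r$. Admissible mutants therefore make only refusals. Those with $\tau^{\rm in}=\mathrm{AllD}$ have $\hat\psi=L=0$ and lose.

The remaining rule, (Disc, AllD), is admissible by Eq. (10). For $\epsilon>0$ it has $\psi-\hat\psi=\lambda\bar r\epsilon$, so Eq. (6) gives
$$\pi-\hat\pi=\bar r\epsilon\,[\lambda r(b-c)+\lambda b\Delta_{\rm G}(s_{\rm oo})-c].$$
If $s_{\rm oo}$ is BG∗B, this is always negative. If $s_{\rm oo}$ is BB∗B, it is positive for all small $\epsilon$ exactly when $r(b-c)>c$. $\square$
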